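\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\nul}{null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf
Which Inputs Are Persistently Exciting\\ for Wide Two-Layer ReLU Networks?
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A state estimator can determine the weights of a neural network only if the data render them observable. For rectified linear unit (ReLU) networks, the known persistently exciting inputs are built from the weights, and the known rank formulas for given data require general position or a special structure. In this paper, we treat arbitrary inputs to two-layer ReLU networks with $m$ input nodes. We show that the largest rank of the observability Jacobian is given by a counting formula from matroid theory, exactly for all but at most $m(m+1)$ widths, and up to a shift of $m$ hidden nodes for every width. Then, we characterize persistency of excitation by one integer, the number $b$ of disjoint bases of $\R^m$ contained in the input. The largest width at which the input excites an open set of weights lies between $b-m(m-1)$ and $b$, and it is $(1-o(1))b$ as soon as $b\gg m\log m$. The only assumption is that no two inputs are parallel. As a consequence, we determine, for every such data set, the width needed to interpolate all labels, up to a factor of two and an additive term $2m$.
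\end{abstract}

\section{INTRODUCTION}

The weights of a feedforward neural network (FNN) can be regarded as the constant state of a dynamic system and trained by a state estimator \cite{singhal,bemporad}. Convergence to the true weights then requires that the input be persistently exciting (PE), i.e., that it distinguish them from their neighbors. For linear systems, there is a test for this that involves only the input and the size of the model \cite{willems}. It is natural to ask for such a test for neural networks.

Yang, Lopez, and M\"uller \cite{yang1} studied persistency of excitation for two-layer FNNs with rectified linear unit (ReLU) activations, $m$ input nodes, and $n$ hidden nodes. For $m=n$, they constructed PE inputs from a non-singular weight matrix. They later extended the design to wider networks and used it for training by moving horizon estimation \cite{yang2}. Related results on local identifiability appear in \cite{stock,bona}. These works start from known weights, and then either place the inputs freely or evaluate a Jacobian. Often, however, the data have already been recorded, or the actuators offer only finitely many settings. The question is then how large a network \emph{these} inputs can excite.

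The rank of the relevant Jacobian has mostly been studied for data in general position. The slicing construction of Baum \cite{baum} and its ReLU version \cite{bubeck} belong to this setting, and so do the rank results of \cite{madden} for analytic activations and of \cite{karhadkar} for ReLU. Quantized signals, saturated channels, and experiments that vary one channel at a time are all far from general position. On the binary cube, the rank problem, with an additional affine term, is the dimension problem for the tropical restricted Boltzmann machine. It was solved in \cite{cueto} for ranges of widths obtained from coding theory, and its smooth counterpart was settled in \cite{montufar}; see also the discussion in \cite{grillo}. These arguments use the structure of the cube.

For an arbitrary input, there is an evident upper bound on the rank, because the inputs in a subspace of dimension $h$ can reveal at most $nh$ parameters. This bound is the rank of a matroid union. It would be attained if the derivative of each activation at each input were a free real number, as in the theory of frames \cite{whiteley}. In a ReLU network, these derivatives are zeros and ones, and those of each node must be cut out by a hyperplane.

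In this paper, we show that this restriction costs almost nothing in wide networks, whatever the geometry of the input. First, $n+m$ hidden nodes always reach the bound for $n$ nodes (Theorem~\ref{th-sandwich}). Second, the bound is attained exactly for all but at most $m(m+1)$ values of $n$, however long the input is (Theorem~\ref{th-exact}). Third, the largest width that an input can excite equals the number of disjoint bases it contains, up to an explicit error (Theorem~\ref{th-pe}). This number does not involve the weights and can be computed in polynomial time. A bounded window of undecided cases also appears in \cite{blomenhofer}, for secant varieties with a large symmetry group. That argument relies on algebraic irreducibility and on symmetry, and neither is available here.

Section~\ref{sec-setup} fixes the setting and states the counting bound. The main results are proved in Section~\ref{sec-main}, and Section~\ref{sec-examples} evaluates them for three experimental designs.

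\section{PRELIMINARIES AND SETUP}\label{sec-setup}
We write $|E|$ for the cardinality of a set $E$, $F^\perp$ for the orthogonal complement of a subspace $F\subseteq\R^m$, and $\nul M$ for the dimension of the kernel of a matrix $M$. Logarithms are to base two. We set $\sigma(a)=\max\{0,a\}$, and $\chi(a)=1$ for $a>0$ and $\chi(a)=0$ otherwise.

\subsection{Local Observability of Two-layer FNNs}
As in \cite{yang1}, the state is the constant weight matrix $W=[w_1,\ldots,w_n]\in\R^{m\times n}$, and the output is
\begin{align}\label{eq-fnn}
	y=\sum_{j=1}^n\sigma(w_j^\top u).
\end{align}
The order in which the inputs are applied is irrelevant, so an input of length $N$ is a set $\U=\{u_1,\ldots,u_N\}\subset\R^m$. Throughout, we assume that \emph{the inputs are nonzero and no two of them are parallel}. Remark~\ref{rem-parallel} removes this assumption. Biases are included by appending a constant entry to each input, in which case the assumption only says that the inputs are distinct.

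Let $\mathscr{H}(W)\in\R^N$ collect the outputs. We call a vector $w$ \emph{regular} if $w^\top u\neq0$ for all $u\in\U$, and we call $W$ regular if all its columns are. Near a regular $W$, the mapping $\mathscr{H}$ is linear. The row of its Jacobian $\mathrm{d}\mathscr{H}(W)$ that belongs to $u\in\U$ is
\begin{align}\label{eq-row}
	\left[\chi(w_1^\top u)u^\top,\ \ldots,\ \chi(w_n^\top u)u^\top\right].
\end{align}

\begin{definition}
	The input $\U$ is PE at $W$ if $\mathscr{H}(W')\neq\mathscr{H}(W)$ for all $W'\neq W$ in a neighborhood of $W$.
\end{definition}

At a regular $W$, this is equivalent to the observability rank condition $\rank\mathrm{d}\mathscr{H}(W)=mn$. In that case, $\U$ is PE on the whole open cone of weights with the same activation pattern, and so is a subset of $\U$ of the minimal length $mn$.

\begin{definition}
	Let $\rho_n$ be the maximum of $\rank\mathrm{d}\mathscr{H}(W)$ over all regular $W\in\R^{m\times n}$. The \emph{excitable width} $n^*$ of $\U$ is the largest $n\geq0$ with $\rho_n=mn$.
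\end{definition}

Deleting a node preserves full column rank. Hence, $\U$ is PE on a nonempty open set of weights if and only if $n\leq n^*$. One cannot ask for almost all weights here. For $n\geq2$, two nodes share their activation pattern on an open set of weights, and there the rank condition fails.

\subsection{The Counting Bound}
The rows \eqref{eq-row} with $u$ in a subspace $H$ span a space of dimension at most $n\dim H$. Therefore,
\begin{align}\label{eq-upper}
	\rho_n\leq R_n\coloneqq\min_{H}\left(|\U\setminus H|+n\dim H\right),
\end{align}
where $H$ ranges over the subspaces of $\R^m$. We set $R_n=0$ for $n<0$. The meaning of $R_n$ is given by the matroid union theorem of Edmonds and Nash-Williams.

\begin{lemma}[{\cite[Ch.~42]{schrijver}}]\label{lem-union}
	Let $E$ be a finite family of vectors in a finite-dimensional space, and let $k\geq0$. The largest size of a union of $k$ linearly independent subfamilies of $E$ is $\min_H(|E\setminus H|+k\dim H)$. In particular, $E$ contains $k$ disjoint bases of the space if and only if $|E\setminus H|\geq k\codim H$ for all subspaces $H$.
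\end{lemma}

\begin{definition}
	The \emph{order} $b$ of $\U$ is the largest number of disjoint bases of $\R^m$ contained in $\U$.
\end{definition}

By Lemma~\ref{lem-union}, $R_n=mn$ holds if and only if $n\leq b$. Hence,
\begin{align}\label{eq-necessary}
	n^*\leq b.
\end{align}
For rational inputs, both $R_n$ and $b$ can be computed in polynomial time \cite[Ch.~42]{schrijver}.

\section{EXCITATION ANALYSIS FOR ARBITRARY INPUTS}\label{sec-main}
In this section, we prove converses of \eqref{eq-upper} and \eqref{eq-necessary}. We begin with an example that shows why the construction for general position does not carry over.

\subsection{Motivating Example and Problem Formulation}
\begin{example}\label{ex-circle}
	Consider two channels and a bias, so that $m=3$. Let the input consist of $2n$ points on a short segment of the horizontal axis around the origin, and of the $n$ vertices of a regular polygon centered at the origin, none of which lies on that axis. Then $N=3n$ and $b=n$. If one vertex is moved onto the axis, then $b=n-1$. Thus, the length of an input does not determine what it can excite.

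	Return to the original input. The slicing construction makes one node active on exactly three independent inputs, discards them, and repeats. For large $n$, a half-plane that meets the segment contains many vertices, so the first node has to take three vertices. The remaining inputs then contain only $n-3$ disjoint bases, and the construction fails. The nodes must instead all cut through the segment, where each of them is active on many inputs.
\end{example}

We therefore slice only until some subspace holds too many of the remaining inputs. Then, we fix the weights on that subspace and treat the quotient space separately. The following definition describes the problems that arise in this recursion.

\begin{definition}
	A \emph{subproblem} consists of
	\begin{itemize}
		\item subspaces $F\subseteq G\subseteq\R^m$ and a set $E\subseteq\U\cap(G\setminus F)$;
		\item a function $s\colon E\to\R$, called the \emph{reference};
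		\item a finite set $J$ of nodes and, for each $j\in J$, a nonempty open set $O_j\subseteq\R^m$ with $O_j+F^\perp=O_j$.
	\end{itemize}
	Its dimension is $r=\dim(G/F)$. Weights $(w_j)_{j\in J}$ are \emph{admissible} if each $w_j$ is regular and lies in $O_j$.
\end{definition}

Let $\bar u\in\R^r$ be the coordinates of the class of $u$ in some basis of $G/F$. Admissible weights define a matrix $M(s)$ with one row for each $u\in E$ and one block of $r$ columns for each $j\in J$, with entries
\begin{align}\label{eq-M}
	\left(\chi(w_j^\top u)-s(u)\right)\bar u^\top .
\end{align}
Its rank does not depend on the basis. The Jacobian $\mathrm{d}\mathscr{H}(W)$ is the case $F=\{0\}$, $G=O_j=\R^m$, $E=\U$, $s=0$. We call $s$ \emph{attainable} if every node $j$ has an admissible weight with $\chi(w_j^\top u)=s(u)$ for all $u\in E$.

For a subspace $H$ with $F\subseteq H\subseteq G$, we always write
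\begin{align*}
	h=\dim(H/F),\qquad q=\dim(G/H),
\end{align*}
so that $h+q=r$. The \emph{inner} subproblem at $H$ has the subspaces $F\subseteq H$, the inputs $E\cap H$, and the same sets $O_j$. Given admissible weights $w_j$ for it, the \emph{outer} subproblem has the subspaces $H\subseteq G$, the inputs $E\setminus H$, and the sets
\begin{align*}
	O_j'=\{w\in O_j:(w^\top u)(w_j^\top u)>0\ \ \forall u\in E\cap H\}.
\end{align*}
These sets are nonempty, open, and invariant under $H^\perp$. Both subproblems keep all nodes and use the restriction of $s$. If $s$ is attainable, then it remains so for the inner subproblem, but not necessarily for the outer one.

\begin{lemma}\label{lem-moves}
	Every subproblem has the following properties.

	(a) \emph{Slicing.} Let $s$ be attainable, let $E$ span $G/F$, and let $j\in J$. There are an admissible $w_j$ and a set $T\subseteq E$ forming a basis of $G/F$ such that, for all admissible weights of the other nodes,
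	\begin{align*}
		\rank M(s)=r+\rank M'(s).
	\end{align*}
	Here, $M'(s)$ belongs to the subproblem without the node $j$ and the inputs $T$. Its reference is again attainable.

	(b) \emph{Splitting.} Let $M_{\rm in}$ be the matrix of admissible weights for the inner subproblem at $H$. Any admissible weights for the resulting outer subproblem, with matrix $M_{\rm out}$, are admissible for the original subproblem and satisfy
	\begin{align*}
		\rank M(s)\geq\rank M_{\rm in}+\rank M_{\rm out}.
	\end{align*}
	Equivalently, $\nul M(s)\leq\nul M_{\rm in}+\nul M_{\rm out}$.

	(c) \emph{Change of reference.} An attainable reference $s'$ exists, and all admissible weights satisfy
	\begin{align*}
		\nul M(s)\leq\nul M(s')+r.
	\end{align*}
	If one node has the activation pattern $s'$ on $E$, then even $\rank M(s)\geq\rank M(s')$.
\end{lemma}
\begin{proof}
	(a) Suppose that $w\in O_j$ is regular and that $\chi(w^\top u)$ differs from $s(u)$ exactly on a set $T\subseteq E$ that is independent in $G/F$. Since $s$ is attainable, we can start with $T=\emptyset$. If $|T|<r$, choose a vector $\xi$ that is orthogonal to $F$ and $T$, but not to all of $E$. The line $w+\tau\xi$, $\tau\in\R$, stays in $O_j$, and the signs on $T$ are constant along it. For $u\in E$ with $\xi^\top u\neq0$, the sign changes at
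	\begin{align*}
		\tau_u=-w^\top\frac{u}{\xi^\top u}\neq0 .
	\end{align*}
	The vectors $u/(\xi^\top u)$ are distinct because no two inputs are parallel. After a small perturbation of $w$, the numbers $\tau_u$ are therefore distinct. Choose $u$ with the smallest $|\tau_u|$, move slightly beyond $\tau_u$, and perturb the result to make it regular. Within $E$, this changes only the sign of $u$. Moreover, $T\cup\{u\}$ is independent in $G/F$, since $\xi^\top u\neq0$.

	After $r$ steps, $T$ is a basis. The block of node $j$ then has the rows $\pm\bar u^\top$ for $u\in T$ and is zero elsewhere, which gives the rank identity. Attainability is preserved when nodes and inputs are deleted.

	(b) Weights in the sets $O_j'$ produce the same signs on $E\cap H$ as the inner weights. Choose a basis of $G/F$ that extends a basis of $H/F$. After permuting rows and columns, $M(s)$ is block triangular with the diagonal blocks $M_{\rm in}$ and $M_{\rm out}$.

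	(c) Since $E\cap F=\emptyset$, there is a $\xi\in F^\perp$ with $\xi^\top u\neq0$ for all $u\in E$. Set $s'(u)=\chi(\xi^\top u)$. For $w\in O_j$ and large $\tau$, the vector $w+\tau\xi\in O_j$ has the pattern $s'$, and so do all vectors near it. Hence, $s'$ is attainable. All blocks of $M(s)-M(s')$ are equal, so this difference has rank at most $r$. If one node has the pattern $s'$, then each block of $M(s')$ is the difference of two blocks of $M(s)$.
\end{proof}

Part (a) is a version of the slicing idea of \cite{baum} that does not need general position. It gives no control over which basis $T$ is removed, and the arguments below work for every outcome.

\subsection{The Largest Rank of the Jacobian}
The next lemma is the central step. Whenever slicing fails to make progress, it exposes a subspace at which the problem splits. Each of the two parts loses one node, but also at least one dimension.

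\begin{lemma}\label{lem-rows}
	Consider a subproblem and an integer $k\geq0$ with
	\begin{align}\label{eq-sparse}
		|E\cap H|\leq kh\quad\text{for all } F\subseteq H\subseteq G .
	\end{align}
	There are admissible weights with $\rank M(s)=|E|$ if

	(i) $s$ is attainable and $|J|\geq k+r-1$, or

	(ii) $s$ is arbitrary and $|J|\geq k+r$.
\end{lemma}
\begin{proof}
	For fixed $k$ and $r$, (ii) follows from (i). Indeed, we give one node the pattern $s'$ of Lemma~\ref{lem-moves}(c) and apply (i) to the other nodes with the reference $s'$.

	We prove (i) by induction on $k+r$. There is nothing to prove if $E=\emptyset$, so let $k,r\geq1$. If $E$ does not span $G/F$, we replace $G$ by $F+\spn E$, which lowers $r$ and leaves the rank of $M(s)$ unchanged. Otherwise, we slice once. This leaves the inputs $E'=E\setminus T$ and at least $k+r-2$ nodes, and it suffices to obtain the rank $|E'|$ with them.

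	Choose $H$ between $F$ and $G$ to maximize
	\begin{align*}
		e(H)=|E'\cap H|-(k-1)h .
	\end{align*}
	If $e(H)\leq0$, then $E'$ satisfies \eqref{eq-sparse} with $k-1$, and the induction hypothesis applies.

	Suppose that $e(H)>0$. We have $e(F)=0$, and $e(G)\leq0$ because $|E'|\leq kr-r$. Hence, $1\leq h,q\leq r-1$, and we split at $H$. The inner subproblem satisfies \eqref{eq-sparse} with $k$ and has an attainable reference. By (i), it reaches full row rank with $k+h-1\leq k+r-2$ nodes. For $H\subseteq H'\subseteq G$, the inequality $e(H')\leq e(H)$ gives
	\begin{align*}
		|(E'\setminus H)\cap H'|\leq(k-1)\dim(H'/H).
	\end{align*}
	Thus, the outer subproblem satisfies \eqref{eq-sparse} with $k-1$. By (ii), it reaches full row rank with $k-1+q\leq k+r-2$ nodes. Lemma~\ref{lem-moves}(b) completes the induction.
\end{proof}

\begin{theorem}\label{th-sandwich}
	For every input $\U$ and every width $n$,
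	\begin{align*}
		R_{n-m}\leq\rho_n\leq R_n .
	\end{align*}
	In particular, $\rho_n\geq R_n-m^2$.
\end{theorem}
\begin{proof}
	The upper bound is \eqref{eq-upper}. For $n\geq m$, Lemma~\ref{lem-union} gives a set $E\subseteq\U$ of size $R_{n-m}$ that is a union of $n-m$ independent sets. It satisfies \eqref{eq-sparse} with $F=\{0\}$, $G=\R^m$, and $k=n-m$. By Lemma~\ref{lem-rows}(ii), its rows in $\mathrm{d}\mathscr{H}(W)$ are independent for some regular $W$. Finally, $R_n\leq R_{n-m}+m^2$, because an independent set has at most $m$ elements.
\end{proof}

To pass from a small kernel to full column rank, we use the following observation.

\begin{lemma}\label{lem-drop}
	If $\nul M(s)\leq\kappa$, then deleting at most $\kappa$ nodes yields a matrix of full column rank.
\end{lemma}
\begin{proof}
	If a kernel vector is nonzero in block $j$, then deleting that block lowers the dimension of the kernel by at least one. Repeat this until the kernel is trivial.
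\end{proof}

We can now show that the counting bound is almost always exact.

\begin{theorem}\label{th-exact}
	For every input $\U$, the equality
	\begin{align*}
		\rho_n=\min_{H}\left(|\U\setminus H|+n\dim H\right)
	\end{align*}
	holds for all but at most $m(m+1)$ widths $n$.
\end{theorem}
\begin{proof}
	We use a chain of subspaces of the kind known from the principal partition of a matroid \cite{fujishige}. Set $F_0=\{0\}$. As long as $F_{i-1}\neq\spn\U$, choose $F_i$ with $F_{i-1}\subsetneq F_i\subseteq\spn\U$ to maximize $d_i=|E_i|/r_i$, where
	\begin{align*}
		E_i=\U\cap(F_i\setminus F_{i-1}),\qquad r_i=\dim(F_i/F_{i-1}).
	\end{align*}
	Since $F_{i+1}$ was a candidate at step $i$, we have $d_1\geq d_2\geq\cdots$. For $F_{i-1}\subseteq H\subseteq F_i$, maximality gives
	\begin{align}
		|E_i\cap H|&\leq d_i\dim(H/F_{i-1}),\label{eq-dense1}\\
		|E_i\setminus H|&\geq d_i\dim(F_i/H).\label{eq-dense2}
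	\end{align}
	By \eqref{eq-dense2} and Lemma~\ref{lem-union}, $E_i$ contains $\lfloor d_i\rfloor$ disjoint bases of $F_i/F_{i-1}$. Define
	\begin{align}\label{eq-c}
		c_0=\infty,\qquad c_i=\min\{c_{i-1},\lfloor d_i\rfloor\}-r_i^2 .
	\end{align}

	We claim that, for $1\leq n\leq c_i$, there is a regular $W\in\R^{m\times n}$ whose Jacobian rows for $\U\cap F_i$ have rank $n\dim F_i$. This is trivial for $i=0$. For $i\geq1$, use $k=n+r_i^2$ nodes in the subproblem $\{0\}\subseteq F_i$ with the inputs $\U\cap F_i$, and split it at $F_{i-1}$. Since $k\leq c_{i-1}$, the inner matrix can be given full column rank by induction. In the outer subproblem, apply Lemma~\ref{lem-rows}(ii) to the union of $k-r_i\leq\lfloor d_i\rfloor$ disjoint bases. This gives $\nul M_{\rm out}\leq r_i^2$, and the claim follows from Lemmas~\ref{lem-moves}(b) and~\ref{lem-drop}.

	Call $n$ exceptional if, for some $i\geq1$,
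	\begin{align}\label{eq-exceptional}
		c_i<n\leq c_i+r_i^2\quad\text{or}\quad d_i<n<\lceil d_i\rceil+r_i .
	\end{align}
	There are at most $\sum_i(r_i^2+r_i)\leq m(m+1)$ such integers. Let $n\geq1$ be any other integer, and let $l$ be the number of indices $i$ with $d_i\geq n$. If $1\leq i\leq l$ and $n\leq c_{i-1}$, then $n\leq c_i+r_i^2$ by \eqref{eq-c}, and hence $n\leq c_i$. It follows that $n\leq c_l$, so the claim provides the rank $n\dim F_l$ on $\U\cap F_l$.

	For $i>l$, we have $n>d_i$ and therefore $n\geq\lceil d_i\rceil+r_i$. By \eqref{eq-dense1} and Lemmas~\ref{lem-rows}(ii) and~\ref{lem-moves}(b), the weights can be adjusted successively for $i=l+1,l+2,\ldots$ so that each $E_i$ adds $|E_i|$ to the rank. Consequently,
	\begin{align*}
		\rho_n\geq n\dim F_l+|\U\setminus F_l|\geq R_n ,
	\end{align*}
	and \eqref{eq-upper} gives equality.
\end{proof}

\subsection{A Condition for Persistency of Excitation}
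Theorem~\ref{th-sandwich} and Lemma~\ref{lem-drop} already determine $n^*$ up to an error of order $m^2$. This is informative when $b\gg m^2$. To reach the range $b\gg m\log m$, we have to change the reference less often. We do so once every $L$ nodes, and in between only in quotients of less than half the dimension. The price is a reserve of unused inputs.

Fix an integer $L\geq1$, and set $\theta=L+m/2$ and $g(x)=x\log x$, with $g(0)=0$. By concavity of the binary entropy,
\begin{align}\label{eq-entropy}
	g(x+z)-g(x)-g(z)\geq2\min\{x,z\}
\end{align}
for $x,z\geq0$. For a subproblem with $k$ nodes and $t\in\{0,\ldots,L\}$, define the \emph{margin} of a subspace $F\subseteq H\subseteq G$ by
\begin{align*}
	\mu_t(H)=|E\setminus H|-kq-\theta g(q)-t\min\{h,q\}.
\end{align*}
The parameter $t$ counts the nodes until the next scheduled change of reference. The number of scheduled changes that remain is
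\begin{align*}
	\nu(k,t)=\left\lceil\max\{k-t,0\}/L\right\rceil .
\end{align*}

\begin{lemma}\label{lem-columns}
	Consider a subproblem with $k$ nodes and $r\geq1$. Suppose that $\mu_t(H)\geq0$ for all $F\subseteq H\subseteq G$, and that $s$ is attainable if $t\geq1$. Then, some admissible weights satisfy
	\begin{align}\label{eq-nullity}
		\nul M(s)\leq r\,\nu(k,t)+g(r)/2 .
	\end{align}
\end{lemma}
\begin{proof}
	We first record how the margins behave under a split at $H$, for any value of $t$. For $H\subseteq H'\subseteq G$, only the last term of the margin changes, and
	\begin{align}\label{eq-out}
		\mu_t^{\rm out}(H')\geq\mu_t(H').
	\end{align}
	For $F\subseteq H'\subseteq H$, set $h'=\dim(H'/F)$ and $x=h-h'$. Then,
	\begin{align*}
		\mu_t^{\rm in}(H')={}&\mu_t(H')-\mu_t(H)+tD\\
		&+\theta\left(g(q+x)-g(q)-g(x)\right),
	\end{align*}
	where $D=\min\{h',q+x\}-\min\{h,q\}-\min\{h',x\}$. The first minimum is at least the third, so $D\geq-q$. The second exceeds the first by at most $x$, so $D\geq-2x$. Together with \eqref{eq-entropy}, this gives
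	\begin{align}\label{eq-in}
		\mu_t^{\rm in}(H')\geq\mu_t(H')-\mu_t(H)+2(\theta-t)\min\{x,q\}.
	\end{align}

	We now use induction on $k+r$. For each value of $k+r$, we treat $t\geq1$ before $t=0$. The case $k=0$ is trivial, so let $k\geq1$.

	\emph{Case 1: $t\geq1$, and $\mu_t(H)<h$ for some $H$ with $h>q\geq1$.} We split at $H$. Since $2(\theta-t)\geq m\geq h$, the inner margins with $x\geq1$ are nonnegative by \eqref{eq-in}, and the one with $x=0$ is zero. The inner reference is attainable, so the induction hypothesis applies. The outer margins are nonnegative by \eqref{eq-out}. There, we apply the induction hypothesis with an attainable reference, and returning to $s$ costs at most $q$ by Lemma~\ref{lem-moves}(c). In total,
	\begin{align*}
		\nul M(s)\leq r\,\nu(k,t)+\frac{g(h)+g(q)}{2}+q .
	\end{align*}
	Since $q<h$, \eqref{eq-entropy} yields \eqref{eq-nullity}.

	\emph{Case 2: $t\geq1$, and there is no such $H$.} The margins with $q=1$ show that $E$ spans $G/F$. We slice once, which removes $r$ inputs and one node and leaves the dimension of the kernel unchanged. For $H\neq G$, the new margin with the parameter $t-1$ is at least
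	\begin{align*}
		\mu_t(H)-r+q+\min\{h,q\}=\mu_t(H)-\max\{h-q,0\}.
	\end{align*}
	This is nonnegative both for $h\leq q$ and, by the assumption of this case, for $h>q$. The margin of $G$ is always zero. Since $\nu(k-1,t-1)=\nu(k,t)$, the induction hypothesis gives \eqref{eq-nullity}.

	\emph{Case 3: $t=0$, and $\mu_L(H)\geq0$ for all $H$.} We pass to an attainable reference at the cost $r$ and apply the statement for $t=L$. This gives \eqref{eq-nullity}, because $\nu(k,L)+1=\nu(k,0)$.

	\emph{Case 4: $t=0$, and $\mu_L$ takes a negative value.} Let $H$ minimize $\mu_L$. Since $\mu_L=\mu_0$ at $F$ and at $G$, we have $h,q\geq1$, and we split at $H$. By \eqref{eq-in} and minimality, $\mu_0^{\rm in}\geq\mu_L^{\rm in}\geq0$. By \eqref{eq-out}, $\mu_0^{\rm out}\geq0$. The induction hypothesis with $t=0$ therefore applies to both parts, and their bounds add up to at most the right-hand side of \eqref{eq-nullity}.
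\end{proof}

\begin{theorem}\label{th-pe}
	Let $m\geq2$. The excitable width of every input of order $b$ satisfies $b-\Delta\leq n^*\leq b$, where
	\begin{align*}
		\Delta=\min\left\{m(m-1),\ 2\sqrt{bm\log m}+3m\log m\right\}.
	\end{align*}
	Hence, for $n>b$, the input is PE at no regular weight matrix. For $1\leq n\leq b-\Delta$, it contains a subset of length $mn$ that is PE on a nonempty open cone of weights.
\end{theorem}
\begin{proof}
	The upper bound is \eqref{eq-necessary}. Theorem~\ref{th-sandwich} gives $\rho_{b+m}\geq R_b=mb$. Thus, some network with $b+m$ nodes has a Jacobian kernel of dimension at most $m^2$, and Lemma~\ref{lem-drop} gives $n^*\geq b-m(m-1)$.

	For the second bound, we may assume $b\geq1$. Set
	\begin{align*}
		L=\left\lceil\sqrt{bm/\log m}\,\right\rceil,\qquad k=\lfloor b-\theta\log m\rfloor .
	\end{align*}
	If $k\geq1$, consider the Jacobian with $k$ nodes as a subproblem. By Lemma~\ref{lem-union}, its margins satisfy
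	\begin{align*}
		\mu_0(H)\geq(b-k)q-\theta g(q)\geq0 .
	\end{align*}
	Lemmas~\ref{lem-columns} and~\ref{lem-drop} then give
	\begin{align*}
		n^*\geq k-m\left(\frac{b}{L}+1\right)-\frac{m}{2}\log m ,
	\end{align*}
	and this inequality is trivially true if $k\leq0$. Inserting $k$, $\theta$, and $L$ yields
	\begin{align*}
		b-n^*\leq2\sqrt{bm\log m}+m\log m+(m+1+\log m).
	\end{align*}
	The last term is at most $2m\log m$ for $m\geq2$.
\end{proof}

The PE inputs designed in \cite{yang1,yang2} consist of $n$ non-singular $m\times m$ blocks, i.e., of $n$ disjoint bases. By Theorem~\ref{th-pe}, this block structure is necessary, and for wide networks it is nearly sufficient by itself, with no condition on where the blocks are located.

\begin{remark}\label{rem-parallel}
	Zero inputs and positive multiples of other inputs carry no information and can be deleted. If both $u$ and a negative multiple of $u$ occur, keep only one of them in $\U$. The deleted row is a combination of the kept row and $[u^\top,\ldots,u^\top]$. Hence, restoring the deleted inputs adds at most $\codim H$ to each term in \eqref{eq-upper}. The upper bounds become $R_n+m$ and $b+1$, and the lower bounds remain valid.
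\end{remark}

\begin{remark}
	Nonzero output weights only rescale the blocks of \eqref{eq-row}. If they are estimated as well, then the column of the $j$th output weight is a combination of the columns of block $j$, because $\sigma(w_j^\top u)=\chi(w_j^\top u)u^\top w_j$. The rank is therefore unchanged, and Theorem~\ref{th-pe} describes local observability up to the unavoidable rescaling of each node.
\end{remark}

\subsection{Other Activation Functions and Interpolation}
For analytic relatives of ReLU, the conclusions hold at almost all weights.

\begin{corollary}
	Replace $\sigma$ by a piecewise continuously differentiable function whose derivative has finite limits $\alpha\neq\beta$ at $-\infty$ and $+\infty$, and let $\rho_n$ be the largest rank of the Jacobian. Then, Theorems~\ref{th-sandwich} and~\ref{th-exact} and the bounds on $n^*$ in Theorem~\ref{th-pe} remain valid. If the activation is analytic, as softplus is, then an input of order $b$ is PE at almost all weights for every $n\leq b-\Delta$.
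\end{corollary}
\begin{proof}
	The bound \eqref{eq-upper} holds for every activation. For regular $W$ and $\lambda\to\infty$, the Jacobian at $\lambda W$ converges to $(\beta-\alpha)M(s)$ with the constant reference $s=-\alpha/(\beta-\alpha)$. None of the proofs above used that $s=0$, so the lower bounds follow from the lower semicontinuity of the rank. In the analytic case, a minor that is nonzero at one point is nonzero almost everywhere.
\end{proof}

Theorem~\ref{th-sandwich} also extends the memorization results of \cite{baum,bubeck} from general position to arbitrary data.

\begin{corollary}
	Let $a$ be the least number of linearly independent sets that cover $\U$. Let $n_{\rm fit}$ be the least width at which a two-layer ReLU network with free output weights can produce every output vector $y\in\R^N$ on $\U$. Then,
	\begin{align*}
		a\leq n_{\rm fit}\leq2(a+m).
	\end{align*}
\end{corollary}
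\begin{proof}
	The output weights can be normalized to $\pm1$. The output vectors of width $n$ then lie in finitely many subspaces of dimension at most $R_n$. Hence, $n=n_{\rm fit}$ requires $R_n=N$, which means $n\geq a$.

	For the upper bound, we use a doubling argument as in \cite{madden}. By Theorem~\ref{th-sandwich}, $\rho_{a+m}=N$. Thus, the outputs of \eqref{eq-fnn} with $a+m$ nodes form a cone with an interior point $y_0$. For large $\lambda$, the identity $y=\lambda(y_0+y/\lambda)-\lambda y_0$ expresses $y$ as a difference of two such outputs.
\end{proof}

The factor two cannot be lowered. For $u_i=(1,i)^\top$, we have $a=\lceil N/2\rceil$, while the labels $(-1)^i$ require at least $N-2$ changes of slope and hence $N-2$ nodes.

\section{NUMERICAL EXAMPLES}\label{sec-examples}
We evaluate the bounds for three designs with ten channels and a bias, so that $m=11$ and $m(m-1)=110$. None of them is in general position. We use that $b=\lfloor N/m\rfloor$ whenever $|\U\cap H|\leq(N/m)\dim H$ for all subspaces $H$, which follows from Lemma~\ref{lem-union}.

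First, let the channels take all combinations of three levels, so that $N=3^{10}=59049$. The inputs in a subspace of dimension $h\geq1$ are determined by $h-1$ of their channels, so there are at most $3^{h-1}$ of them. Hence, $b=5368$ and $5258\leq n^*\leq5368$. Moreover, $\rho_n=\min\{11n,N\}$ for all $n\leq5258$ and all $n\geq5380$.

Second, vary one channel at a time over $1100$ nonzero levels while the others are zero, so that $N=11000$. Suppose that a subspace contains at least two inputs from each of $j$ channels and exactly one input from each of $i$ further channels. It then contains $1100j+i$ inputs. Its dimension is at least $i+j+1$ if $j\geq1$, and at least $i$ otherwise. Hence, $b=1000$ and $890\leq n^*\leq1000$. No input of the same length excites more than $1000$ nodes, so this highly degenerate design is close to optimal.

Third, apply all combinations of three levels to nine channels while the tenth is zero, and add any $200$ distinct samples in which the tenth channel is nonzero. Here, $N=19883$, and counting parameters would suggest a width of $1807$. The chain in the proof of Theorem~\ref{th-exact} has $(r_1,d_1)=(10,1968.3)$ and $(r_2,d_2)=(1,200)$, so $c_1=1868$ and $c_2=199$. It follows that $n^*\in\{199,200\}$. Furthermore, $\rho_n=10n+200$ for $201\leq n\leq1868$, so exactly $n-200$ directions remain unobservable at the best weights.

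\section{CONCLUSION}
We studied which two-layer ReLU networks can be excited by a given input. For wide networks, the answer is governed by the linear dependencies among the inputs. The largest rank of the observability Jacobian equals the matroid union bound for all but $m(m+1)$ widths, and the excitable width equals the number of disjoint bases up to an error of at most $m(m-1)$.

We have not determined whether the formula actually fails at any of the widths \eqref{eq-exceptional}, and we know of no input for which it does. In particular, it remains open whether every input consisting of exactly $n$ disjoint bases is PE for some network with $n$ hidden nodes. Our bounds also say little when the width is smaller than the input dimension. These questions, and a corresponding test for deeper networks, are natural next steps.

\end{document}
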